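# Recursive Learning Has a Dimension Limit: Sharp Lower Bounds for Covariance Estimation with Fresh Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model refitted at every step on $n$ new real samples and $m$ samples from its predecessor can remain stable in fixed dimension, and He, Xu and Cheng found the best weight for combining the two sources. We determine how far their scheme can be improved for a $p$-dimensional Gaussian model under Kullback–Leibler loss, in the scaling limit $n\ll p\ll m$. The answer is governed by $\tau=p^2/(nm)$. For small $\tau$, their weight is optimal to first order among all equivariant learners, meaning those that commute with linear changes of coordinates. For large $\tau$, every weighting scheme, even an adaptive one, has limiting error at least $p\,e^{(1/2-o(1))\tau}$, although $m$ real samples would give error $o(p)$. No equivariant learner improves this exponent without inflating the model's variance exponentially. If inflation is allowed, the smallest equivariant error is $(1+o(1))\,p^3/(6nm)$. All lower bounds hold in finite samples.

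## 1 Introduction

Generative models that learn from their predecessors' output can degenerate. Shumailov et al. (2024) call this *model collapse*, and their basic example is a Gaussian model whose fitted covariance shrinks to zero. Known remedies include keeping all earlier data (Gerstgrasser et al., 2024; Dey and Donoho, 2024; Turgeman and Tirer, 2026) and reusing a fixed real dataset (Bertrand et al., 2024).

When old data cannot be stored, each generation has only a new real batch and samples from the previous model. This *fresh data augmentation* framework is due to Alemohammad et al. (2024). He, Xu and Cheng (2025) analyze the scheme that gives weight $w$ to $n$ real samples and weight $1-w$ to $m$ synthetic samples. With $k=n/m$, they obtain the same asymptotically optimal weight in several models,
$$w^\star=\frac{\sqrt{k^2+4k}-k}{2},$$
which is the reciprocal of the golden ratio at $k=1$. For a Gaussian covariance, they prove that the limiting Frobenius error is finite whenever $w>1-\sqrt{(m-1)/(m+1)}$, in every dimension. Garg, Bhattacharya and Sur (2025) show that the golden ratio persists for minimum-norm interpolation in high-dimensional regression, where the responses are regenerated but the covariate law is not learned.

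These results might suggest that dimension plays no part in stability. However, the Frobenius error depends on the true covariance $\Sigma$ only through $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$. It barely registers the loss of low-variance directions, whereas the log-likelihood of real data does. This leads to three questions.

- **Q1:** How large a model can weighted training sustain?
- **Q2:** Does $w^\star$ remain the right weight as the dimension grows?
- **Q3:** How much can be gained by replacing weighting with a nonlinear rule?

Our answers are in terms of $\tau=p^2/(nm)$.

1. **Exponential collapse under every weighting.** For large $\tau$, the limiting error per coordinate is at least of order $e^{\tau/2}$, however the weights are chosen (Theorem 1).
2. **A formula for the limiting error.** We compute the error of constant weights (Theorem 2). Above the threshold, $w^\star$ loses a factor $e^{(1+o(1))\sqrt\tau}$ against the weight $n/p$, and it can be worse than unweighted mixing.
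3. **Lower bounds beyond weighting.** We bound the error of every equivariant learner, including nonlinear, randomized and time-varying ones (Theorem 3).
4. **Sharp constants.** The optimal equivariant error per coordinate behaves as $\sqrt\tau/4$ for small $\tau$ and as $\tau/6$ for large $\tau$ (Theorem 4 and Corollary 2).

For constant weights, the eigenvalues follow a matrix Kesten recursion. Such recursions are studied by Gautié, Bouchaud and Le Doussal (2021), Arista, Bisi and O'Connell (2021), and Kołodziejek and Szpojankowski (2026). The case $m=\infty$ is the exponentially weighted sample covariance of Pafka, Potters and Kondor (2004). Our problem requires finite-sample control of the inverse when the additive term has low rank, and bounds that hold for arbitrary update rules. To our knowledge, neither the threshold $p\asymp\sqrt{nm}$ nor these bounds have appeared before.

Section 2 sets up the problem. Section 3 treats weighting, Section 4 treats general learners, and Section 5 concludes. The appendix contains all proofs.

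## 2 Preliminaries

### 2.1 Notations

We write $A^{[j]}$ for the leading $j\times j$ block of a matrix $A$. The letter $C$ denotes an absolute constant that may change from line to line. Set $k=n/m$, $\tau=p^2/(nm)$, and
$$\Lambda_j=\sum_{i=0}^{j-1}\log\frac{m}{m-i},\qquad K=\frac1{2n}\sum_{i=0}^{p-1}i\log\frac{m}{m-i}.$$
For $j\le 3m/4$ we have $j(j-1)/(2m)\le\Lambda_j\le j^2/m$. For $p\le m/2$,
$$\frac{\Lambda_p}{n}=\frac\tau2\Big(1+O\big(\tfrac pm+\tfrac1p\big)\Big),\qquad K=\frac{p^3}{6nm}\Big(1+O\big(\tfrac pm+\tfrac1p\big)\Big).$$

### 2.2 Recursive Covariance Estimation

The real distribution is $N(0,\Sigma)$ on $\mathbb R^p$, with $\Sigma\succ0$. At step $t$, the real batch $X_t\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma)$ rows. The synthetic batch $\widetilde X_t\in\mathbb R^{m\times p}$ has independent $N(0,\Sigma_{t-1})$ rows. Both statements are conditional on the past, given which the two batches are independent. Put $\widehat S_t=X_t^\top X_t/n$ and $\widetilde S_t=\widetilde X_t^\top\widetilde X_t/m$.

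**Definition 1 (Equivariant learner).** A *learner* is a sequence of Markov kernels that produce positive semidefinite matrices $\Sigma_0=\mathcal M_0(X_0)$ and $\Sigma_t=\mathcal M_t(X_t,\widetilde X_t)$. It is *equivariant* if $\mathcal M_t(Xg^\top,\widetilde Xg^\top)$ has the law of $g\,\mathcal M_t(X,\widetilde X)\,g^\top$ for every invertible $g$, and likewise for $\mathcal M_0$.

**Evaluation.** The loss is the excess log-loss on real data,
$$L(A)=\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,A)\big)=\tfrac12\big[\operatorname{tr}(A^{-1}\Sigma)-p+\log\det(\Sigma^{-1}A)\big],$$
which is infinite for singular $A$. The limiting error is $\mathrm{Err}=\limsup_t\mathbb EL(\Sigma_t)$. We also track
$$U_t=\tfrac1p\,\mathbb E\operatorname{tr}(\Sigma_t^{-1}\Sigma),\qquad V_t=\tfrac1p\,\mathbb E\operatorname{tr}(\Sigma^{-1}\Sigma_t).$$
We call $U=\limsup_tU_t$ the *collapse factor* and $V=\limsup_tV_t$ the *inflation factor*. Both equal one for a perfect model. The sample covariance of $m$ real observations has $V=1$ and $U=m/(m-p-1)$.

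## 3 Weighted Recursive Training

This section concerns the scheme
$$\Sigma_0=\widehat S_0,\qquad\Sigma_t=w_t\widehat S_t+(1-w_t)\widetilde S_t.\tag{1}$$
He, Xu and Cheng also estimate a mean and center each batch. Their covariance iterates follow (1) with $(n-1,m-1)$ in place of $(n,m)$, and the error in the mean only adds to the Kullback–Leibler loss.

Two informal observations explain the results.

- **Insight 1:** Resampling multiplies the conditional variance of coordinate $j$, given the earlier coordinates, by about $1-j/m$. This is the calculation behind the Lyapunov exponents of Gaussian matrix products (Newman, 1986).
- **Insight 2:** A real batch can repair only $n$ directions. The losses at $j=p,\ p-n,\ p-2n,\dots$ therefore compound, to about $e^{-p^2/(2nm)}$.

### 3.1 Arbitrary Weights

**Theorem 1.** *Let $1\le n<p\le m-2$. Let $w_t\in[0,1]$ depend in any way on $\Sigma$ and on all data up to and including step $t$. Then (1) satisfies*
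$$U\ge U_{\min}:=\Big(1-\frac np\Big)\Big(1-\frac{p+1}m\Big)\big(e^{\Lambda_p/n}-1\big).$$
*If $U_{\min}\ge1$, then $\mathrm{Err}\ge\frac p2(U_{\min}-1-\log U_{\min})$.*

The table evaluates this bound for $n=100$ and $m=10{,}000$.

| $p$ | 2,000 | 3,000 | 4,000 | 5,000 |
|---|---|---|---|---|
| $U$ from $m$ real samples | 1.25 | 1.43 | 1.67 | 2.00 |
| $U$ under any weighting | $>5$ | $>100$ | $>6{,}000$ | $>2\times10^6$ |

The bound does not depend on $\Sigma$. It therefore applies even when the spectrum of $\Sigma$ decays quickly and the Frobenius error is small.

### 3.2 Constant Weights

For a constant weight $w$, define
$$u_j=\frac{\Lambda_j-j\log(1-w)}{n},\qquad\rho_j=\frac{n(e^{u_j}-1)}{wj},\qquad\varepsilon=\sqrt{\frac np}\Big(u_p+\log\frac p{nw}\Big).$$

**Theorem 2.** *Let $n\ge4$, $16n\le p\le m/2$ and $w_t\equiv w\in(0,1/2]$. For all sufficiently large $t$,*
$$|\log U_t-\log\rho_p|\le C\varepsilon,\qquad\Big|\mathbb E\log\det(\Sigma^{-1}\Sigma_t)+\sum_{j=1}^p\log\rho_j\Big|\le Cp\varepsilon.$$

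These two estimates determine the limiting error at and above the threshold.

**Corollary 1.** *Consider a sequence of problems with $n\ge4$, and write $\omega=pw/n$.*

1. ***Critical regime.** Suppose $n/p\to0$ and $(\tau,\omega)\to(\tau_0,\omega_0)\in(0,\infty)^2$. Then*
$$\frac{\mathrm{Err}}p\to F(\tau_0,\omega_0):=\frac12\Big[\rho(1)-1-\int_0^1\log\rho(x)\,dx\Big],\qquad\rho(x)=\frac{e^{\omega_0x+\tau_0x^2/2}-1}{\omega_0x}.$$
*The weight $w^\star$ has $\omega_0=\sqrt{\tau_0}$, and $F(\tau_0,\sqrt{\tau_0})=\sqrt{\tau_0}/4+O(\tau_0)$ as $\tau_0\to0$.*

2. ***Collapse regime.** Suppose $\tau\to\infty$, $p/m\to0$ and $n/(n+m)\le w\le w^\star$. Then*
$$\log\frac{\mathrm{Err}}p=\frac{\Lambda_p}n+\omega-\log\omega+o(\sqrt\tau).$$

In the collapse regime, the weight $n/p$ attains the bound of Theorem 1 up to a factor $e^{o(\sqrt\tau)}$. The weight $w^\star$ is worse by a factor $e^{(1+o(1))\sqrt\tau}$. Unweighted mixing has $\omega=p/(n+m)$, so it beats $w^\star$ whenever $\limsup\log(m/p)/\sqrt\tau<1$. This reverses the ranking that holds in fixed dimension.

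## 4 General Equivariant Learners

Equivariant learners form a much larger class than constant weighting. They include weights tuned by held-out likelihood, per-sample weights based on Mahalanobis distances, and affine-equivariant robust estimators of scatter. Moreover, any algorithm gives an equivariant update if it is run on whitened, randomly rotated data and its output is mapped back.

**Theorem 3.** *Let $2\le n<p\le m/2$. For every $\Sigma$, every equivariant learner satisfies the following.*

1. *$\mathrm{Err}\ge\dfrac{p\sqrt\tau}{4}\,\big(1-C\tau^{1/6}\big)$.*
2. *$\mathrm{Err}\ge K-2p$.*
3. *If $\tau\ge9$ and $U,V$ are finite, then $UV\ge\dfrac{e^{\Lambda_p/n}}{55\sqrt\tau}$.*

By part 3, the exponent in Theorem 1 persists for every equivariant learner that is unbiased, or merely has $V=e^{o(\tau)}$. A learner can only exchange collapse for inflation.

The loss penalizes inflation logarithmically, so this exchange is worthwhile. For $c>0$, consider the *inflated scheme*
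$$\Sigma_0=c\widehat S_0,\qquad\Sigma_t=c\,\frac np\,\widehat S_t+\Big(1-\frac np\Big)\widetilde S_t.\tag{2}$$

**Theorem 4.** *Let $n\ge4$ and $16n\le p\le m/2$. For every $c>0$, scheme (2) has $V=c$ and*
$$\log(UV)\le\Lambda_p/n+C(1+\sqrt\tau).$$
*For some $c$ depending only on $(n,m,p)$, it has $\mathrm{Err}\le K+Cp(1+\sqrt\tau)$.*

Let $\mathrm{Err}^\star$ be the infimum of $\mathrm{Err}$ over equivariant learners. Combining Theorems 3 and 4 with Corollary 1 gives the following.

**Corollary 2.** *Let $n\ge4$.*

1. ***Below the threshold.** If $n/p\to0$ and $\tau\to\tau_0\in(0,1]$, every limit point of $\mathrm{Err}^\star/p$ equals $\frac{\sqrt{\tau_0}}4\big(1+O(\tau_0^{1/6})\big)$. The weight $w^\star$ attains this expression.*
2. ***Above the threshold.** If $\tau\to\infty$ and $p\le m/2$, then $\mathrm{Err}^\star=K\big(1+O(\tau^{-1/2})\big)$. If also $p/m\to0$, then*
$$\mathrm{Err}^\star=(1+o(1))\frac{p^3}{6nm}.$$

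In the range $16n\le p\le m/2$, an equivariant learner can therefore keep the error per coordinate bounded if and only if it receives $n=\Omega(p^2/m)$ real samples per step.

**Remark 1.** Theorem 3 is not a minimax bound over all learners. Fully equivariant covariance estimators fail to be minimax even without recursion (James and Stein, 1961). Prior information can also help: if $I\preceq\Sigma\preceq\kappa I$ is known, the constant output $\kappa I$ has loss at most $\frac p2\log\kappa$. The theorem shows that a preferred coordinate system or shrinkage target is necessary for going beyond Corollary 2.

## 5 Conclusion and Future Work

With $n$ real and $m$ synthetic samples per step, equivariant training sustains a Gaussian model of dimension of order $\sqrt{nm}$ and no larger. Well below this scale, the weight of He, Xu and Cheng is optimal to first order. Well above it, every weighting has exponentially large error, and variance inflation reduces the error to the optimal equivariant value $p^3/(6nm)$.

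Our analysis concerns Gaussian models with $n<p$. It leaves open the optimal constant at intermediate $\tau$, and the best error that non-equivariant learners can guarantee uniformly over $\Sigma$.

## Appendix: Proofs

### A.1 Basic Facts

By a change of coordinates, we take $\Sigma=I$ throughout. We can write $\widetilde S_t=\Sigma_{t-1}^{1/2}W\Sigma_{t-1}^{1/2}$, where $mW$ is an independent standard Wishart matrix with $m$ degrees of freedom. Standard Wishart formulas (Muirhead, 1982, Chapter 3) give
$$\det\widetilde S_t^{[j]}\overset d=\det\Sigma_{t-1}^{[j]}\prod_{i=1}^j\frac{\chi^2_{m-i+1}}m,\qquad\mathbb E[\widetilde S_t^{-1}\mid\Sigma_{t-1}]=\frac{m\,\Sigma_{t-1}^{-1}}{m-p-1},\tag{3}$$
where the factors are independent.

Put $\ell_j(t)=\mathbb E\log\det\Sigma_t^{[j]}$ and $\ell_0=0$. By the definition of $L$ and Jensen's inequality,
$$2\,\mathbb EL(\Sigma_t)=p(U_t-1)+\ell_p(t),\qquad-p\log U_t\le\ell_p(t)\le p\log V_t.\tag{4}$$
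Since $x-1-\log x\ge\max(x/2,|\log x|)-1$, the eigenvalues $\lambda_i(A)$ satisfy
$$\operatorname{tr}A^{-1}\le4L(A)+2p,\qquad\sum_i|\log\lambda_i(A)|\le2L(A)+p.\tag{5}$$

Call a random matrix *invariant* if its law is unchanged by orthogonal conjugation. For an equivariant learner, $\Sigma_t$ and $\widetilde S_t$ are invariant, by induction on $t$.

Let $v_j=\det\Sigma_t^{[j]}/\det\Sigma_t^{[j-1]}$ be the conditional variance of coordinate $j$ given the earlier ones. Put $g_j(t)=\mathbb E\log v_j=\ell_j(t)-\ell_{j-1}(t)$. Invariance gives
$$U_t=\mathbb E\,v_p^{-1},\qquad V_t=\mathbb E\,v_1,\qquad g_1(t)\ge\dots\ge g_p(t).\tag{6}$$
For the last claim, $v_{j+1}$ is at most the conditional variance of coordinate $j+1$ given coordinates $2,\dots,j$, which has the law of $v_j$.

### A.2 Proof of Theorem 1

If $U=\infty$, then $\mathrm{Err}=\infty$ by (5). Suppose $U<\infty$. By (4), $\ell_p(t)$ is bounded below for large $t$. It is finite because $V_t\le t+1$.

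Let $r=p-n$ and $q=\operatorname{tr}(\widetilde S_t^{-1}\widehat S_t)$. The matrix $\widetilde S_t^{-1}\widehat S_t$ has $r$ zero eigenvalues, and its other $n$ eigenvalues sum to $q$. By concavity of the logarithm,
$$\log\frac{\det\Sigma_t}{\det\widetilde S_t}\le-rw_t+n\log\Big(1+\frac{w_tq}n\Big)\le n\log\Big(1+\frac qr\Big).$$
The second step uses $1+w_tq/n\le(1+q/r)(1+w_tr/n)$. The right side no longer involves $w_t$. Taking expectations and using (3) and Jensen's inequality gives
$$\ell_p(t)-\ell_p(t-1)\le n\log\Big(1+\frac{mp\,U_{t-1}}{r(m-p-1)}\Big)-\Lambda_p.$$
If $U<U_{\min}$, the right side is eventually below a negative constant. Then $\ell_p(t)\to-\infty$, a contradiction. The bound on $\mathrm{Err}$ follows from (4), since $x-1-\log x$ increases on $[1,\infty)$. ∎

### A.3 Proof of Theorem 2

We bound the arithmetic and harmonic means of the principal minors, and then recover $U_t$ from them.

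Set
$$a=\frac wn,\quad y_j=e^{u_j}-1,\quad\gamma_j=e^{-nu_j}=(1-w)^je^{-\Lambda_j},\quad R=u_p+\log\frac p{nw}\ge1.$$
Then $y_j$ increases, $\gamma_j$ decreases, and $\gamma_j(1+y_j)^n=1$.

Let $d=\lceil\sqrt{np}\rceil$ and $J=p+d+n+1$. The hypotheses give $J\le3p/2\le3m/4$. Let $\theta=\min_{1\le j\le J}\gamma_j/\gamma_{j-1}=(1-w)(1-\frac{J-1}m)$. The bounds on $\Lambda_j$ in Section 2.1 give
$$\log(1/\theta)\le Cnu_p/p,\qquad u_p/C\le u_j\le Cu_p\quad(p/2\le j\le J).\tag{7}$$

Run the recursion in dimension $p+d-1$. Its leading $p\times p$ block has the law of the original process. For a random matrix $A\succeq0$, define
$$D_j(A)=\mathbb E\det A^{[j]},\qquad H_j(A)=\big(\mathbb E[1/\det A^{[j]}]\big)^{-1},$$
with $1/\infty=0$.

**Step 1: one real sample.** Let $A$ be invariant and let $x$ be an independent standard Gaussian vector. The leading $j\times j$ minor of $A+axx^\top$ is $\det A^{[j]}+a\,x_{1:j}^\top\operatorname{adj}(A^{[j]})\,x_{1:j}$. Rotating $x_{1:j}$ onto the $j$-th axis shows that it has the law of
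$$\det A^{[j]}+a\chi_j^2\det A^{[j-1]},$$
with $\chi^2_j$ independent of $A$.

The harmonic mean is superadditive, by the reverse Minkowski inequality, and multiplicative over independent factors. It equals $j-2$ for $\chi_j^2$ when $j\ge2$. Hence
$$\begin{aligned}D_j(A+axx^\top)&=D_j(A)+ajD_{j-1}(A),\\ H_j(A+axx^\top)&\ge H_j(A)+a(j-2)H_{j-1}(A)\qquad(j\ge2).\end{aligned}$$

By (3), passing from $\Sigma_{t-1}$ to $(1-w)\widetilde S_t$ multiplies $D_j$ by $\gamma_j$. It multiplies $H_j$ by $(1-w)^j\prod_{i=1}^j\frac{m-i-1}m\ge\gamma_{j+2}$.

Put $\bar D_j(t)=D_j(\Sigma_t)/j!$ and $\bar H_j(t)=H_{j+2}(\Sigma_t)/j!$. Adding the $n$ real samples one at a time gives
$$\bar D_j(t)=\sum_{i=0}^{\min(n,j)}\binom nia^i\gamma_{j-i}\bar D_{j-i}(t-1),\qquad\bar H_j(t)\ge\gamma_{j+4}\sum_{i=0}^{\min(n,j)}\binom nia^i\bar H_{j-i}(t-1).\tag{8}$$

**Step 2: the arithmetic mean.** Let $\alpha_j=\prod_{l=1}^ja/(\theta y_l)$. Then $\alpha_{j-i}\le\alpha_j(\theta y_j/a)^i$ and $\gamma_{j-i}\le\gamma_j\theta^{-i}$, so
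$$\sum_i\binom nia^i\gamma_{j-i}\alpha_{j-i}\le\alpha_j\gamma_j(1+y_j)^n=\alpha_j.$$
The first system in (8) is triangular, with $\bar D_0=1$ and diagonal entries $\gamma_j<1$ for $j\ge1$. Induction on $j$ yields $\limsup_t\bar D_j(t)\le\alpha_j$.

**Step 3: the harmonic mean.** Let
$$\beta_j=\gamma_{n+4}\,a^2w^n\prod_{l=1}^j\frac a{y_{l+n+3}}.$$
We claim that $\liminf_t\bar H_j(t)\ge\beta_j$.

Since $\Sigma_t\succeq aX_t^\top X_t$, we have $\bar H_0(t)\ge a^2(n-2)(n-3)\ge a^2$. For $j<n$, the term $i=j$ in (8) gives $\bar H_j(t)\ge\gamma_{n+4}a^{j+2}$. This is at least $\beta_j$, because $y_{l+n+3}\ge w$.

For $j\ge n$ and $i\le n$, we have $\beta_{j-i}\ge\beta_j(y_{j+4}/a)^i$. Therefore
$$\gamma_{j+4}\sum_{i=0}^n\binom nia^i\beta_{j-i}\ge\beta_j\gamma_{j+4}(1+y_{j+4})^n=\beta_j,$$
and the claim follows by induction on $j$.

**Step 4: comparing the two means.** Let $P_j=-\sum_{l\le j}\log\rho_l=\log\big(j!\prod_{l\le j}a/y_l\big)$. For $2\le j\le p+d-1$, (7) gives
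$$\log(j!\,\alpha_j)-P_j=j\log(1/\theta)\le CnR.$$
In the other direction,
$$\log\big((j-2)!\,\beta_{j-2}\big)-P_j=-\log\big(j(j-1)\big)-nu_{n+4}+n\log w+\sum_{l=1}^{n+3}\log y_l-\sum_{l=j+1}^{j+n+1}\log y_l.$$
Since $y_l\ge lw/n$, the first sum is at least $(n+3)(\log w-1)$. Each term of the second sum is at most $u_J\le Cu_p$. Also $\log j\le CnR$. The whole expression is therefore at least $-CnR$.

Together with Jensen's inequality, this shows that for all large $t$,
$$P_j-CnR\le\log H_j(\Sigma_t)\le\ell_j(t)\le\log D_j(\Sigma_t)\le P_j+CnR.\tag{9}$$
The case $j=p$ proves the second assertion, because $nR\le p\varepsilon$.

**Step 5: the trace of the inverse.** By (6) and (9),
$$\log U_t\ge-g_p(t)\ge-\frac{\ell_p(t)-\ell_{p-d}(t)}d\ge\frac1d\sum_{l=p-d+1}^p\log\rho_l-\frac{CnR}d.$$

For the upper bound, let $T$ be the $d\times d$ Schur complement of $\Sigma_t^{[p-1]}$ in $\Sigma_t^{[p+d-1]}$. It is invariant, and $T_{11}=v_p$. By the volume formula for an ellipsoid, the average of $(e^\top Te)^{-d/2}$ over unit vectors $e$ is $(\det T)^{-1/2}$. The inequalities of Jensen and Cauchy–Schwarz now give
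$$U_t^{d/2}\le\mathbb E\,v_p^{-d/2}=\mathbb E(\det T)^{-1/2}\le\Big(\frac{D_{p-1}(\Sigma_t)}{H_{p+d-1}(\Sigma_t)}\Big)^{1/2}.$$
By (9), $\log U_t\le\frac1d\sum_{l=p}^{p+d-1}\log\rho_l+CnR/d$.

Finally, the derivative of $\log(e^u-1)$ is at most $1+1/u$, and $u_{l+1}-u_l\le\log(1/\theta)/n$. So (7) gives $|\log\rho_l-\log\rho_p|\le CdR/p$ whenever $|l-p|\le d$. The total error is at most $CR(d/p+n/d)\le C\varepsilon$. ∎

### A.4 Proof of Corollary 1

In the critical regime, $p/m=\tau n/p\to0$ and $\varepsilon=O(\sqrt{n/p}\,\log(p/n))\to0$. Uniformly in $x=j/p\in(0,1]$,
$$u_j=\omega_0x+\frac{\tau_0x^2}2+o(1),\qquad\frac{nu_j}{wj}=1+\frac{\tau_0x}{2\omega_0}+o(1).$$
Since $\rho_j=\frac{e^{u_j}-1}{u_j}\cdot\frac{nu_j}{wj}$, we get $\log\rho_j-\log\rho(j/p)\to0$ uniformly. Theorem 2 and (4) give the limit $F$.

Here $k\to0$, so $w^\star\sim\sqrt k$, which corresponds to $\omega_0=\sqrt{\tau_0}$. For this value, $\rho(x)=1+\sqrt{\tau_0}\,x+O(\tau_0)$, and the expansion of $F$ follows.

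In the collapse regime, $n/p\to0$ and $w\le\sqrt k\to0$. Hence $\omega\le\sqrt\tau$ and $u_p=\Lambda_p/n+\omega+o(\sqrt\tau)\le C\tau$. Also $p/(nw)\le2(p/n)^3$. It follows that
$$\varepsilon\le C\sqrt{\tau p/m}+o(1)=o(\sqrt\tau).$$
Theorem 2 gives $\log U=u_p-\log\omega+o(\sqrt\tau)\to\infty$. Since $V_t=1$, (4) gives $\mathrm{Err}\sim pU/2$. ∎

### A.5 Proof of Theorem 3, Parts 2 and 3

We may assume $\mathrm{Err}<\infty$. In part 3 this follows from (4). By (5), there is $t_0$ such that the sequences $\mathbb EL(\Sigma_t)$, $\ell_j(t)$ and $s(t):=\mathbb E\log\operatorname{tr}\Sigma_t$ are bounded for $t\ge t_0$.

Fix $t>t_0$ and write $S=\widetilde S_t$, $X=X_t$ and $r=p-n$. The matrices $S$ and $X$ are independent and have full rank almost surely.

We use two published facts.

- The positive definite matrices with $\mathrm{dist}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$ form a complete space of globally nonpositive curvature. The maps $A\mapsto gAg^\top$ are isometries. The geodesics are the curves $z\mapsto Ge^{zD}G^\top$ with $G$ invertible and $D$ diagonal (Bhatia, 2007, Chapter 6).
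- On such a space, every probability measure $\pi$ with finite first moment has a unique barycenter $B$, which is a 1-Lipschitz function of $\pi$ in the Wasserstein-1 distance. It satisfies $\phi(B)\le\int\phi\,d\pi$ for every continuous, integrable, geodesically convex $\phi$ (Sturm, 2003, Proposition 4.3 and Theorems 6.2–6.3).

By the Cauchy–Binet formula, $\det A^{[j]}$ is a nonnegative combination of exponentials along each geodesic, and so is $\operatorname{tr}A$. Thus $\log\det A^{[j]}$ and $\log\operatorname{tr}A$ are geodesically convex, while $\log\det A$ is affine.

The first lemma reduces an arbitrary equivariant update to a rescaled update of rank at most $n$.

**Lemma 1.** *There are a scalar $b>0$ and a symmetric $n\times n$ matrix $\Gamma$, both functions of $(X,S)$, such that $B=b(S+X^\top\Gamma X)$ is positive definite, $\log b$ is integrable, and*
$$\ell_p(t)=\mathbb E\log\det B,\qquad\ell_j(t)\ge\mathbb E\log\det B^{[j]},\qquad s(t)\ge\mathbb E\log\operatorname{tr}B.$$

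*Proof.* By (5), $\mathbb E\,\mathrm{dist}(I,\Sigma_t)<\infty$. Let $B$ be the barycenter of the conditional law of $\Sigma_t$ given $(X,S)$. Jensen's inequality gives the three displayed relations, and also $\mathbb E\,\mathrm{dist}(I,B)<\infty$.

Given $(X,S)$, the synthetic batch is $\sqrt m\,QS^{1/2}$, with $Q$ uniform among $m\times p$ matrices with orthonormal columns. Let $E$ be the column space of $S^{-1/2}X^\top$. Take any orthogonal $O$ that fixes $E$ pointwise, and put $g=S^{1/2}OS^{-1/2}$. Then $Xg^\top=X$, and $\widetilde X_tg^\top=\sqrt m\,QO^\top S^{1/2}$ has the same conditional law as $\widetilde X_t$.

By equivariance, the conditional law of $\Sigma_t$ is preserved by $A\mapsto gAg^\top$. Uniqueness of the barycenter gives $gBg^\top=B$. So $S^{-1/2}BS^{-1/2}$ commutes with every such $O$. It therefore preserves $E$ and acts on $E^\perp$ as a scalar $b>0$, which is the stated form of $B$. Finally, $|\log b|\le\mathrm{dist}(S,B)$ is integrable. ∎

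Let $\psi$ be the digamma function, and define
$$\delta_l=-\mathbb E\log\frac{\chi^2_{m-l+1}}m,\qquad\zeta_l=\mathbb E\log\chi^2_{l+n}-\mathbb E\log\chi^2_l=\psi\big(\tfrac{l+n}2\big)-\psi\big(\tfrac l2\big).$$
We have $\psi'(x)\ge1/x$. Moreover $\psi$ is concave, $\psi(x+1)-\psi(x)=1/x$, and $n\ge2$. These facts give
$$\delta_l-\delta_1\ge\log\frac m{m-l+1},\qquad\zeta_l\le\frac nl.\tag{10}$$

The second lemma is the rigorous form of Insight 2.

**Lemma 2.** *For $1\le i\le r$,*
$$\ell_p(t)-\ell_{i+n-1}(t)\le\ell_r(t-1)-\ell_{i-1}(t-1)+\sum_{l=i}^r\big(\mathbb E\log b+\zeta_l-\delta_l\big).\tag{11}$$
*Moreover,*
$$\mathbb E\log b\le s(t)-s(t-1)+\delta_1+\zeta_r.\tag{12}$$

*Proof.* For $n\le j\le p$, let $X_{(j)}$ consist of the first $j$ columns of $X$, and let $A_j=X_{(j)}(S^{[j]})^{-1}X_{(j)}^\top$. Then $0\prec A_j\preceq A_p$, and
$$\det B^{[j]}=b^j\,\det S^{[j]}\,\det A_j\,\det(A_j^{-1}+\Gamma).$$
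Since $XS^{-1}BS^{-1}X^\top=b\,A_p(A_p^{-1}+\Gamma)A_p$ is positive definite,
$$0\prec A_p^{-1}+\Gamma\preceq A_j^{-1}+\Gamma.$$
This eliminates the learner's choice of $\Gamma$:
$$\frac{\det B}{\det B^{[j]}}\le b^{p-j}\,\frac{\det S\,\det A_p}{\det S^{[j]}\,\det A_j}.\tag{13}$$

Let the columns of $N_j$ be an orthonormal basis of $\ker X_{(j)}$. Jacobi's identity for complementary minors gives
$$\det S^{[j]}\det A_j=\det\big(X_{(j)}X_{(j)}^\top\big)\,\det\big(N_j^\top S^{[j]}N_j\big).$$
As $S$ is invariant and independent of $X$, the last factor has the law of $\det S^{[j-n]}$. Using the Wishart determinant formula for both factors,
$$\mathbb E\log\big(\det S^{[j]}\det A_j\big)=\sum_{l=j-n+1}^j\mathbb E\log\chi_l^2+\ell_{j-n}(t-1)-\sum_{l=1}^{j-n}\delta_l.$$
Take expected logarithms in (13) with $j=i+n-1$, and apply Lemma 1. This proves (11).

For (12), write $N=N_p$. Since $\Gamma\succeq-A_p^{-1}$,
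$$B/b\succeq S-X^\top A_p^{-1}X=SN(N^\top SN)^{-1}N^\top S.$$
The equality holds because the columns of $S^{1/2}N$ span $E^\perp$. Since $N^\top S^2N\succeq(N^\top SN)^2$, we get $\operatorname{tr}B\ge b\operatorname{tr}(N^\top SN)$.

Given $S$, the ratio $\operatorname{tr}(N^\top SN)/\operatorname{tr}S$ is a convex combination of $\mathrm{Beta}(r/2,n/2)$ variables. Each has expected logarithm $-\zeta_r$. Given $\Sigma_{t-1}$, the ratio $\operatorname{tr}S/\operatorname{tr}\Sigma_{t-1}$ is a convex combination of $\chi^2_m/m$ variables. Each has expected logarithm $-\delta_1$. Concavity of the logarithm and Lemma 1 yield $s(t)\ge\mathbb E\log b+s(t-1)-\zeta_r-\delta_1$. ∎

**Averaging over time.** Substitute (12) into (11) and average over $t$. The terms $s(t)-s(t-1)$ telescope. Pass to a subsequence of horizons along which the Cesàro averages of all $\ell_j(t)$ converge, to $\bar\ell_j$ say. By (6), $\bar g_j=\bar\ell_j-\bar\ell_{j-1}$ is nonincreasing in $j$. Hence
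$$n(\bar g_i-\bar g_p)\ge(\bar\ell_{i+n-1}-\bar\ell_{i-1})-(\bar\ell_p-\bar\ell_r)\ge\sum_{l=i}^r(\delta_l-\delta_1-\zeta_l-\zeta_r).$$
By (10), for $1\le i\le r$,
$$\bar g_i-\bar g_p\ge\frac{\Lambda_r-\Lambda_{i-1}}n-1-\sum_{l=i}^r\frac1l.\tag{14}$$

**Part 2.** By (6), $U_t\ge1-g_p(t)$. So (4) gives $2\,\mathbb EL(\Sigma_t)\ge\sum_{j\le p}(g_j(t)-g_p(t))$. Average over $t$, drop the nonnegative terms with $j>r$, and apply (14):
$$\mathrm{Err}\ge\frac1{2n}\sum_{l=1}^rl\log\frac m{m-l+1}-r\ge\frac1{2n}\sum_{i=0}^{r-1}i\log\frac m{m-i}-p.$$
The $n$ remaining terms of $K$ total at most $\frac p2\log2$. Thus $\mathrm{Err}\ge K-2p$.

**Part 3.** By (6) and Jensen's inequality, $\log V\ge\bar g_1\ge\bar g_i$ and $\log U\ge-\bar g_p$. Take $i=\lceil\sqrt{nm}\rceil$. Since $\tau\ge9$ and $n\le\sqrt{nm}$, we have $i\le r$. Moreover,
$$\frac{\Lambda_{i-1}}n\le1,\qquad\frac{\Lambda_p-\Lambda_r}n\le1,\qquad\sum_{l=i}^r\frac1l\le1+\frac12\log\tau.$$
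Now (14) gives $\log(UV)\ge\Lambda_p/n-\frac12\log\tau-4$, and $e^4<55$. ∎

### A.6 Proof of Theorem 3, Part 1

We compare the entropy that resampling adds with the entropy that real data can remove. The principle that feedback removes no more entropy than the information it receives is known in control theory (Touchette and Lloyd, 2000).

Assume $\mathrm{Err}<\infty$, and keep $t_0$, $S$ and $X$ from Section A.5. Put $\eta=\tau^{1/6}$. We may assume $\eta<1/10$, since otherwise the claim is empty. Let $\widetilde L_t=\mathbb EL(\widetilde S_t)$. By (3), (5) and $p/m\le\tau$,
$$\widetilde L_t\le\mathbb EL(\Sigma_{t-1})+C\tau\big(\mathbb EL(\Sigma_{t-1})+p\big).\tag{15}$$

For positive definite random matrices, let $h$ be differential entropy with respect to $\mu(dA)=(\det A)^{-(p+1)/2}dA$. This measure is preserved by every map $A\mapsto gAg^\top$. The Wishart integral $Z=\int e^{-pL}d\mu$ is finite. Hence $h(\Sigma_t)\le p\,\mathbb EL(\Sigma_t)+\log Z$ is bounded above for $t\ge t_0$.

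For invertible random matrices, let $h$ be entropy with respect to Haar measure on $GL_p$, which is invariant on both sides. We normalize it to equal $\mu(dA)\,dO$ in the polar coordinates $A^{1/2}O$, where $dO$ is the uniform probability on orthogonal matrices. Then $h(G)\le h(GG^\top)$, with equality when the orthogonal factor is independent and uniform.

**Step 1: real data remove little entropy.** Let $G=S^{1/2}O$ with $O$ independent and uniform, and let $Y=XG^{-\top}$. Then $h(G)=h(S)\ge h(S\mid\Sigma_{t-1})=h(W)>-\infty$.

Given $G$, the law of each row of $Y$ has Kullback–Leibler divergence $L(S)$ from $N(0,I)$. So the mutual information satisfies $I(G;Y)\le n\widetilde L_t$.

The synthetic batch can be realized as $\sqrt m\,QG^\top$, with $Q$ uniform as in Lemma 1 and independent of $(X,G)$. By equivariance, $\Sigma_t$ has the law of $GMG^\top$, where $M=\mathcal M_t(Y,\sqrt m\,Q)$. The matrix $M$ is almost surely invertible, and it is conditionally independent of $G$ given $Y$. Right invariance of Haar measure gives
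$$h(\Sigma_t)\ge h(GM^{1/2})\ge h(GM^{1/2}\mid Y,M)=h(G\mid Y)\ge h(S)-n\widetilde L_t.\tag{16}$$
In particular, $h(\Sigma_t)$ is finite for $t>t_0$.

**Step 2: resampling adds entropy.** Let $t>t_0+1$ and $A=\Sigma_{t-1}$. The matrices $S=A^{1/2}WA^{1/2}$ and $S'=W^{1/2}AW^{1/2}$ are both invariant and have the same eigenvalues. They therefore have the same law. Since $h(S'\mid W)=h(A)$,
$$h(S)-h(\Sigma_{t-1})=I(W;S').\tag{17}$$

Choose a smooth nondecreasing function $f$ on $(0,\infty)$, constant near $0$ and near $\infty$, such that
$$f(x)=\log x\ \text{ for }|\log x|\le\eta,\qquad|f(x)|\le\min(|\log x|,2\eta)\ \text{ for all }x.$$
The function $e^{-z}-1+z$ is at least $e^{-2\eta}z^2/2$ for $|z|\le2\eta$, and it is monotone on each side of zero. Consequently
$$\operatorname{tr}f(S)^2\le4e^{2\eta}L(S).\tag{18}$$

Let $\xi=\sqrt{nm}/2$. Apply the Donsker–Varadhan inequality, conditionally on $S'$, to the test function $W\mapsto\xi\operatorname{tr}[f(S')(W-I)]$. Let $\lambda_i$ be the eigenvalues of $S'$. Under the unconditional law of $W$, the test function has log moment generating function
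$$\frac m2\sum_i\Big[-\log\big(1-\sqrt kf(\lambda_i)\big)-\sqrt kf(\lambda_i)\Big]\le\frac{n\operatorname{tr}f(S)^2}{4(1-2\eta)}\le(1+10\eta)\,nL(S).$$
Therefore
$$I(W;S')\ge\xi\,\mathbb E\operatorname{tr}[f(S')(W-I)]-(1+10\eta)\,n\widetilde L_t.\tag{19}$$

Put $P=W^{1/2}A^{1/2}$. Then $S'=PP^\top$, $S=P^\top P$ and $W=PA^{-1}P^\top$. It follows that $\operatorname{tr}[f(S')W]=\operatorname{tr}[A^{-1}Sf(S)]$.

We evaluate this with the Stein–Haff identity (Haff, 1979; Stein, 1986). It states that if $mS$ is Wishart with scale $A$ and $m>p+1$ degrees of freedom, and $\varphi$ is smooth with bounded derivative, then
$$m\,\mathbb E\operatorname{tr}[A^{-1}\varphi(S)]=\mathbb E\Big[(m-p-1)\sum_i\frac{\varphi(\lambda_i)}{\lambda_i}+2\sum_i\varphi'(\lambda_i)+2\sum_{i<j}\frac{\varphi(\lambda_i)-\varphi(\lambda_j)}{\lambda_i-\lambda_j}\Big].$$
Applying it conditionally on $A$, with $\varphi(x)=xf(x)$, gives
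$$m\,\mathbb E\operatorname{tr}[f(S')(W-I)]=\mathbb E\Big[2\sum_i\lambda_if'(\lambda_i)+\sum_{i<j}(\lambda_i+\lambda_j)\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}\Big].$$

Every term on the right is nonnegative. Let $\nu$ count the eigenvalues with $|\log\lambda_i|<\eta$. Each such eigenvalue contributes $2$. Each pair of them contributes at least $2$, since the logarithmic mean is at most the arithmetic mean. So the right side is at least $\mathbb E\nu^2\ge(\mathbb E\nu)^2$. Combining this with (16), (17) and (19),
$$h(\Sigma_t)-h(\Sigma_{t-1})\ge\frac{\sqrt k}2(\mathbb E\nu)^2-(2+10\eta)\,n\widetilde L_t.\tag{20}$$

**Step 3: the balance.** Suppose $\widetilde L_t\le(1-10\eta)\,p\sqrt\tau/4$ for all large $t$. By (18) and $\sqrt\tau=\eta^3$,
$$\mathbb E\nu\ge p-\eta^{-2}\,\mathbb E\operatorname{tr}f(S)^2\ge p(1-2\eta).$$
Since $np\sqrt\tau=\sqrt k\,p^2$, the right side of (20) is at least
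$$\frac{\sqrt k\,p^2}2\big[(1-2\eta)^2-(1+5\eta)(1-10\eta)\big]\ge\frac{\eta\sqrt k\,p^2}2.$$
Then $h(\Sigma_t)\to\infty$, contradicting its upper bound. Hence $\limsup_t\widetilde L_t\ge(1-10\eta)\,p\sqrt\tau/4$, and (15) completes the proof. ∎

### A.7 Proof of Theorem 4

The iterates of (2) have the law of $c$ times the iterates of (1) with $w=n/p$. Let $U^{(1)}$ be the collapse factor of the latter scheme. It depends only on $(n,m,p)$. Scheme (2) then has $V=c$ and $UV=U^{(1)}$.

For $w=n/p$ we have $u_p\le\Lambda_p/n+2\le\tau+2$. Since $\tau n/p=p/m\le1$, it follows that $\varepsilon\le C(1+\sqrt\tau)$. Also $\rho_p\le e^{u_p}$, so Theorem 2 gives
$$\log U^{(1)}\le\Lambda_p/n+C(1+\sqrt\tau).$$

Next, $u_j\ge j/p$, and $1-e^{-x}\ge x/2$ on $[0,1]$. Hence $\rho_j\ge e^{u_j}/2\ge e^{\Lambda_j/n}/2$. Choose $c=U^{(1)}$, so that $U=1$. By (4) and Theorem 2,
$$\mathrm{Err}\le\frac12\Big(p\log U^{(1)}-\sum_{j=1}^p\log\rho_j\Big)+Cp\varepsilon\le\frac1{2n}\sum_{j=1}^p(\Lambda_p-\Lambda_j)+Cp(1+\sqrt\tau).$$
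Exchanging the order of summation shows that the first term on the right is $K$. ∎
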